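\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\xd}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\xkd}{x_k^\delta}
\newcommand{\xs}{x_{k_*}^\delta}
\newcommand{\R}{\mathbb R}
\newcommand{\Sol}{\mathcal S}
\newcommand{\Ball}{\mathcal B}
\newcommand{\dist}{\operatorname{dist}}

\title{On trust-region regularization of analytic nonlinear systems\\ without the tangential cone condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the regularizing trust-region method of Bellavia, Morini and Riccietti needs the tangential cone condition under which it was analyzed. For real analytic systems it does not. Near any solution, possibly singular or non-isolated, the discrepancy principle is met at a point within $O(\delta^\theta)$ of the solution set, where $\delta$ is the noise level and $\theta>0$ depends on the system. Under a Lipschitz choice of the radius, this point tends to the solution selected by the noise-free iteration. The rate is of H\"older type if $\theta\ge1/2$, and it is $|\log\delta|^{-\theta/(1-2\theta)}$ if $\theta<1/2$. Polynomial systems in two unknowns attain the logarithmic rate.
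\end{abstract}

\noindent{\bf Keywords:} nonlinear systems, iterative regularization, trust-region methods, discrepancy principle, \L ojasiewicz inequality.

\section{Introduction}
The theory of iterative regularization for nonlinear problems rests on restrictions on the nonlinearity that are hard to verify and may fail. In this work we show that, for a trust-region method applied to a system with finitely many unknowns, analyticity can take their place.

Let $F:\R^n\to\R^m$ be continuously differentiable, and consider
\begin{equation}\label{prob}
F(x)=y
\end{equation}
when only data $\yd$ with $\|y-\yd\|\le\delta$ are known. An iterative method is applied to $F(x)=\yd$. The discrepancy principle stops it at the first index $k_*$ such that
\begin{equation}\label{disc}
\|F(\xs)-\yd\|\le\tau\delta ,
\end{equation}
where $\tau>1$ is fixed. The method is regularizing if $k_*$ is finite and $\xs$ tends to a solution of \eqref{prob} as $\delta\to0$.

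Hanke \cite{hanke} proved this property for a Levenberg-Marquardt scheme in which the norm of the linearized residual is a fixed fraction $q$ of the norm of the current residual. Trust-region counterparts were studied in \cite{wy,bm}. Bellavia, Morini and Riccietti \cite{bmr} found an explicit radius which keeps that fraction at least $q$ (the $q$-condition), and combined it with the usual test on actual and predicted reductions. These papers assume a strong form of the tangential cone condition \cite{hns}
\begin{equation}\label{tcc}
\|F(\tilde x)-F(x)-J(x)(\tilde x-x)\|\le\zeta\,\|F(\tilde x)-F(x)\|,\qquad \zeta<1,
\end{equation}
for $x,\tilde x$ near a solution $\xd$, where $J$ is the Jacobian of $F$.

Later work covers every $\zeta<1$ for Levenberg-Marquardt methods \cite{lms}, and weaker convexity-type conditions for gradient methods \cite{kind}. Another approach assumes a H\"older stability estimate \cite{dqs,inn,in}. It does not reach exponents below $1/2$, and above $1/2$ the estimate itself implies \eqref{tcc} locally when $J$ is Lipschitz.

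In finite dimension \eqref{tcc} is a severe restriction. Taking $x=\xd$ shows that the solution set is locally the affine space $\xd+\ker J(\xd)$, and that the distance from it is $O(\|F(x)-y\|)$. Thus the condition excludes every solution at which Lipschitz stability is lost. It fails, in particular, for one of the four test problems of \cite{bmr}, see \S\ref{sec:ex}. On the other hand, the method of \cite{bmr} controls both the linearized and the true residual, while Hanke's scheme controls only the former. This suggests the question: {\em once both controls are in place, is a cone condition still needed?}

We prove that it is not needed if $F$ is real analytic. Our contribution has three parts. First, near any solution, the linearized equation can be solved up to an arbitrarily small relative residual by a step of length $O(\|F(x)-y\|^\theta)$, for some $\theta\in(0,1]$. This gives a gradient inequality which is uniform in the data and holds down to the level $\tau\delta$. At an isolated solution, $\theta$ can be taken equal to the exponent of H\"older stability, however small.

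Second, the method of \cite{bmr} satisfies \eqref{disc} for every $\tau>1$, and stops within $O(\delta^\theta)$ of the solution set. The restriction $q\tau>1$ made in \cite{bmr} is unnecessary. For $\theta<1$ the number of iterations is $O(\delta^{2\theta-2})$. Both orders are attained.

Third, we determine how fast $\xs$ approaches the limit of the noise-free iteration. There is a threshold at $\theta=1/2$, below which the rate can be logarithmic even for polynomial systems.

For exact data, convergence of descent methods on analytic functions is well known. The idea of bounding the length of a trajectory by a power of the objective is due to \L ojasiewicz \cite{loj}. It was adapted to line-search and trust-region methods in \cite{ama}, and inequalities of this kind were used for Levenberg-Marquardt methods in \cite{aafv} and for Tikhonov regularization in \cite{gk}. We use the same idea. However, the classical inequality $\|J^T(F-y)\|\ge c\|F-y\|^{2-\theta}$ only gives
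$$\|J^T(F-\yd)\|\ge c\|F-y\|^{2-\theta}-C\delta ,$$
and for $\theta<1$ this bound becomes void well before \eqref{disc} holds. Applying the inequality to each noisy problem separately gives no control of the constants as $\delta\to0$. Our first result closes this gap. To our knowledge, the conclusions for noisy data are new.

In \S\ref{sec:lin} we study the linearized equation. In \S\ref{sec:tr} we state the algorithm and estimate a single iteration. The regularizing property is proved in \S\ref{sec:loc} and the rates in \S\ref{sec:rate}. In \S\ref{sec:ex} we give examples on the scope of the hypotheses.

\medskip\noindent{\bf Notations.} Norms are Euclidean, $\Sol$ is the solution set of \eqref{prob}, $r(x)=F(x)-y$, and $\Ball_\varrho$ is the closed ball with centre $\xd$ and radius $\varrho$. At the iterate $\xkd$ we write
$$r_k=F(\xkd)-\yd,\quad R_k=\|r_k\|,\quad J_k=J(\xkd),\quad B_k=J_k^TJ_k,\quad g_k=J_k^Tr_k .$$
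The initial guess is $x_0^\delta=x_0$. For $\delta=0$ we write $x_k$, and a sequence that stops at a solution is regarded as constant from then on. We set $k_*=\infty$ if \eqref{disc} is never met. The letters $c,C$ denote positive constants, independent of $k$, $\delta$ and $\yd$, whose values may change.

\section{The linearized equation for analytic systems}\label{sec:lin}
Our only hypothesis on the problem is the following.

\begin{assumption}\label{A1}
$F(\xd)=y$, and $F$ is real analytic in a neighbourhood of $\xd$.
\end{assumption}

We need three facts on subanalytic sets \cite{bierstone,hironaka}.
\begin{description}
\item[(S1)] Sets locally described by finitely many analytic equations and inequalities are subanalytic. So are projections of compact subanalytic sets, and complements, finite unions and finite intersections of subanalytic sets.
\item[(S2)] (Curve selection.) If $x^*$ is in the closure of a subanalytic set $E$, there is an analytic curve $\phi$ on $(-1,1)$ with $\phi(0)=x^*$ and $\phi(t)\in E$ for $t>0$.
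\item[(S3)] \cite[Theorem 6.4]{bierstone} Let $f,w$ be continuous functions with subanalytic graphs on a compact set. If $w$ vanishes wherever $f$ does, then $|w|\le C|f|^\nu$ for some $C,\nu>0$.
\end{description}

The next lemma is a version for systems of the Bochnak-\L ojasiewicz inequality \cite{bl}, and it is proved by the classical curve selection argument.

\begin{lemma}\label{curve}
Let Assumption \ref{A1} hold and $\epsilon>0$. For every $x$ sufficiently close to $\xd$ there is $h\in\R^n$ such that
\begin{equation}\label{BL}
\|h\|\le2\|x-\xd\|,\qquad\|r(x)+J(x)h\|\le\epsilon\|r(x)\| .
\end{equation}
\end{lemma}
\begin{proof}
Let $K$ be a small closed ball centred at $\xd$. The pairs $(x,h)\in K\times\R^n$ satisfying \eqref{BL} form a compact set, described by analytic inequalities after squaring. By (S1), the set $E$ of points of $K$ for which no $h$ exists is subanalytic. It contains no solution, since $h=0$ works there.

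If the claim is false, (S2) gives an analytic curve with $\phi(0)=\xd$ and $\phi(t)\in E$ for $t>0$. Write
$$\phi(t)=\xd+t^i\xi+O(t^{i+1}),\qquad r(\phi(t))=t^jz+O(t^{j+1}),\qquad \xi\ne0,\ z\ne0 .$$
Since $F$ is locally Lipschitz, $j\ge i\ge1$. For $h(t)=-t\phi'(t)/j$ we have $\|h(t)\|/\|\phi(t)-\xd\|\to i/j\le1$, and
$$r(\phi(t))+J(\phi(t))h(t)=r(\phi(t))-\frac tj\,\frac{d}{dt}r(\phi(t))=O(t^{j+1}).$$
Hence \eqref{BL} holds at $\phi(t)$ for small $t>0$, a contradiction.
\end{proof}

Under \eqref{tcc} one takes $h=\xd-x$, and this is why the error decreases monotonically in \cite{hanke,bmr}. No such monotonicity is available here. For $F(u,v)=(v-u^2,u^3)$ and $y=0$, we have $x^TJ(x)^Tr(x)=-u^4/4+3u^6$ along $v=3u^2/2$. At such points near the origin, steepest descent increases the distance from the only solution. We shall therefore measure steps in terms of the residual.

\begin{definition}\label{adm}
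A number $\theta\in(0,1]$ is admissible at $\xd$ if, for every $\epsilon>0$, there are a constant $C$ and a neighbourhood of $\xd$ in which each $x$ admits $h$ with
$$\|h\|\le C\|r(x)\|^\theta,\qquad\|r(x)+J(x)h\|\le\epsilon\|r(x)\| .$$
\end{definition}

\begin{theorem}\label{key}
Let Assumption \ref{A1} hold. Then
\begin{description}
\item{(i)} an admissible exponent exists;
\item{(ii)} if $\|x-\xd\|\le C\|r(x)\|^\theta$ near $\xd$, with $\theta\in(0,1]$, then $\theta$ is admissible.
\end{description}
Moreover, let $\theta$ be admissible, $\tau>1$ and $\bar q\in(1/\tau,1)$. Then
\begin{description}
\item{(iii)} there are $\varrho,\kappa>0$ such that, whenever $x\in\Ball_\varrho$, $\|y-\yd\|\le\delta$ and $R=\|F(x)-\yd\|>\tau\delta\ge0$, some $h$ satisfies
\begin{equation}\label{noisyh}
\|h\|\le\kappa R^\theta,\qquad\|F(x)-\yd+J(x)h\|\le\bar qR ,
\end{equation}
and consequently, with $a=(1-\bar q)/\kappa$,
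\begin{equation}\label{grad}
\|J(x)^T(F(x)-\yd)\|\ge aR^{2-\theta}.
\end{equation}
\end{description}
\end{theorem}
\begin{proof}
$(i)$ Let $K$ be a closed ball centred at $\xd$, in a neighbourhood of which $F$ is analytic. Set $w=0$ on $K\cap\Sol$, and elsewhere on $K$ let
$$w(x)=\min_h\Big\{\|h\|^2+\frac{\|r+Jh\|^2}{\|r\|^2}\Big\}=1-\frac{r^TJ(J^TJ+\|r\|^2I)^{-1}J^Tr}{\|r\|^2},$$
where $r=r(x)$ and $J=J(x)$. The minimizer is the Levenberg-Marquardt step with the parameter $\|r\|^2$ of \cite{yf}.

By Cramer's rule, $w$ is given off $\Sol$ by a quotient of functions analytic near $K$, whose denominator vanishes only on $\Sol$. Hence its graph is subanalytic. Lemma \ref{curve} applies at every $x^*\in K\cap\Sol$. It gives $0\le w(x)\le4\|x-x^*\|^2+\epsilon^2$ near $x^*$ for each $\epsilon>0$, so $w$ is continuous on $K$. By (S3), $w\le C\|r\|^{2\theta}$ for some $\theta>0$, which we may decrease so that $\theta\le1$. The minimizer then satisfies $\|h\|\le C\|r\|^\theta$ and $\|r+Jh\|\le C\|r\|^{1+\theta}$.

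$(ii)$ This follows at once from Lemma \ref{curve}.

$(iii)$ Use Definition \ref{adm} with $\epsilon=(\bar q-1/\tau)/2$. Since $\|r(x)\|\le R+\delta\le2R$, we get $\|h\|\le\kappa R^\theta$ and
$$\|F(x)-\yd+J(x)h\|\le\delta+2\epsilon R\le\bar qR .$$
Taking the inner product with $F(x)-\yd$ gives $-h^TJ(x)^T(F(x)-\yd)\ge(1-\bar q)R^2$, which implies \eqref{grad}.
\end{proof}

\section{The regularizing trust-region method}\label{sec:tr}
For a radius $\Delta$, the trial step $p$ is a minimizer in
\begin{equation}\label{sub}
\psi_k(\Delta)=\min_{\|p\|\le\Delta}\|r_k+J_kp\| .
\end{equation}
It satisfies $(B_k+\lambda I)p=-g_k$ for some $\lambda\ge0$ with $\lambda(\|p\|-\Delta)=0$, see \cite{cgt}. We call the trust-region active if $\lambda>0$; in that case $p$ is unique and $\|p\|=\Delta$. Let
$$ared=\tfrac12\big(R_k^2-\|F(\xkd+p)-\yd\|^2\big),\qquad pred=\tfrac12\big(R_k^2-\psi_k(\Delta)^2\big).$$
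The step is subject to the ratio test and to the $q$-condition, namely
\begin{equation}\label{tests}
ared\ge\eta\,pred,\qquad\psi_k(\Delta)\ge qR_k .
\end{equation}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
{\bf Algorithm 3.1: $k$th iteration of the trust-region method}\\[1ex]
Given $\eta,\gamma,q\in(0,1)$, $C_{\min}>0$, and $\xkd$ with $R_k>\tau\delta$ and $g_k\ne0$.
\begin{description}
\item[1.] Form $B_k$ and $g_k$.
\item[2.] Select a radius $\Delta_k\ge C_{\min}\|g_k\|$.
\item[3.] Let $p_k$ solve \eqref{sub} with $\Delta=\Delta_k$. If one of the tests \eqref{tests} fails, replace $\Delta_k$ by $\gamma\Delta_k$ and repeat this step.
\item[4.] Set $x_{k+1}^\delta=\xkd+p_k$.
\end{description}}}
\end{center}

\begin{assumption}\label{A2}
$\tau>1$, and one of the following holds:
\begin{description}
\item{(a)} the radius in Step 2 always satisfies $\Delta_k\le\min\{C_{\max},(1-q)/\|B_k\|\}\,\|g_k\|$, for a fixed $C_{\max}$;
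\item{(b)} $q\tau>1$.
\end{description}
\end{assumption}

Suppose that $g_k\ne0$ and $\Delta\|B_k\|\le(1-q)\|g_k\|$. Then $\|J_kp\|\le(1-q)R_k$, so the $q$-condition holds automatically, as was shown in \cite[Lemma 3.2]{bmr}. Hence case (a) is the method of \cite{bmr}. Furthermore $\lambda\|p\|\ge\|g_k\|-\|B_k\|\Delta\ge q\|g_k\|$, so the trust-region is active, and
\begin{equation}\label{small}
q\|g_k\|\le\lambda\Delta\le\|g_k\|,\qquad pred\ge\tfrac12\Delta\|g_k\| .
\end{equation}
The last bound follows by comparison with the step $-\Delta g_k/\|g_k\|$. Case (b) allows arbitrarily large trial radii and enforces the $q$-condition by rejection, as in \cite{bm}.

We now fix the constants of the analysis. Let $\theta$ be admissible at $\xd$, and choose $\bar q\in(1/\tau,1)$, with $\bar q<q$ in case (b). Take $\varrho,\kappa,a$ from Theorem \ref{key}. Let $L$ bound $\|J\|$ and the Lipschitz constant of $J$ near $\xd$. Decrease $\varrho$ so that these bounds hold on $\Ball_{2\varrho}$ and $L\varrho\le1-1/\tau$. If $\xkd\in\Ball_\varrho$ and $k<k_*$, then $R_k\le L\varrho+R_k/\tau$, and so $R_k\le1$. Finally, set
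$$\Lambda=\frac4{\eta a\theta},\qquad\alpha=\max\{1-2\theta,0\}.$$

We also consider trial radii which are large in the sense that
\begin{equation}\label{large}
\psi_k(\Delta_k)\le\hat qR_k\quad\mbox{in Step 2, for a fixed }\hat q<1 .
\end{equation}
In case (b), \eqref{noisyh} shows that Hanke's equation $\psi_k(\Delta)=qR_k$ is solvable when $\xkd\in\Ball_\varrho$ and $k<k_*$. Its solution is at least $(1-q)\|g_k\|/L^2$. Thus Hanke's step, safeguarded by Step 3, is an instance of \eqref{large}.

\begin{lemma}\label{step}
Let Assumptions \ref{A1} and \ref{A2} hold, $\xkd\in\Ball_\varrho$ and $k<k_*$. Then $g_k\ne0$, Step 3 terminates, and
\begin{description}
\item{(i)} the trust-region is active and $\|p_k\|\le\Lambda(R_k^\theta-R_{k+1}^\theta)$;
\item{(ii)} $R_k-R_{k+1}\ge cR_k^{3-2\theta}$;
\item{(iii)} if \eqref{large} holds, then $R_k-R_{k+1}\ge cR_k^{1+\alpha}$;
\item{(iv)} in case (a), the first trial step is accepted if $R_k$ is below a fixed positive threshold.
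\end{description}
\end{lemma}
\begin{proof}
By \eqref{grad}, $g_k\ne0$. The function $D(\Delta)=R_k-\psi_k(\Delta)$ is concave and nondecreasing, and $D(0)=0$. By \eqref{noisyh}, $D(\kappa R_k^\theta)\ge(1-\bar q)R_k$. Therefore
\begin{equation}\label{D}
D(\Delta)\ge aR_k^{1-\theta}\min\{\Delta,\kappa R_k^\theta\}.
\end{equation}

Let $c_0=\min\{\varrho,\kappa,2(1-\eta)a/L\}$ and suppose $\Delta\le c_0R_k^{\theta+\alpha}$. Since $\theta+\alpha=\max\{\theta,1-\theta\}$ and $R_k\le1$, the trial point lies in $\Ball_{2\varrho}$, and \eqref{D} gives $L\Delta^2/2\le(1-\eta)D(\Delta)$. Hence
$$\|F(\xkd+p)-\yd\|\le\psi_k(\Delta)+\tfrac12L\Delta^2\le\eta\psi_k(\Delta)+(1-\eta)R_k .$$
By convexity of the square, the ratio test holds. The $q$-condition also holds for small $\Delta$, so Step 3 terminates.

From now on $\Delta_k$ is the accepted radius. The ratio test gives
$$2R_k(R_k-R_{k+1})\ge R_k^2-R_{k+1}^2\ge\eta\big(R_k^2-\psi_k(\Delta_k)^2\big)\ge\eta R_kD(\Delta_k),$$
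that is,
\begin{equation}\label{dec}
R_k-R_{k+1}\ge\tfrac\eta2D(\Delta_k).
\end{equation}

$(i)$ In case (a) the trust-region is active, and $R_kD(\Delta_k)\ge pred\ge\frac12a\Delta_kR_k^{2-\theta}$ by \eqref{small} and \eqref{grad}. In case (b),
$$\psi_k(\Delta_k)\ge qR_k>\bar qR_k\ge\psi_k(\kappa R_k^\theta).$$
So $p_k$ is not an unconstrained minimizer, the trust-region is active, and $\Delta_k<\kappa R_k^\theta$. Using \eqref{D} in this case, we have in both cases $D(\Delta_k)\ge\frac12aR_k^{1-\theta}\|p_k\|$. By concavity of $t^\theta$ and \eqref{dec},
$$R_k^\theta-R_{k+1}^\theta\ge\theta R_k^{\theta-1}(R_k-R_{k+1})\ge\|p_k\|/\Lambda .$$

$(ii)$-$(iii)$ If the radius $\Delta_k/\gamma$ was rejected by the ratio test, then $\Delta_k>\gamma c_0R_k^{\theta+\alpha}$, and \eqref{D} gives $D(\Delta_k)\ge cR_k^{1+\alpha}$. If it was rejected by the $q$-condition, then $D(\Delta_k)\ge\gamma D(\Delta_k/\gamma)\ge\gamma(1-q)R_k$. If no radius was rejected, then $\Delta_k\ge C_{\min}aR_k^{2-\theta}$ and $D(\Delta_k)\ge cR_k^{3-2\theta}$; under \eqref{large} we even have $D(\Delta_k)\ge(1-\hat q)R_k$. Since $1\le1+\alpha\le3-2\theta$, both claims follow from \eqref{dec}.

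$(iv)$ The first radius satisfies $\Delta\le C_{\max}LR_k$, which is at most $\varrho$ for small $R_k$. By \eqref{small} and Taylor's formula,
$$pred\ge\frac{\Delta^2}{2C_{\max}},\qquad pred-ared\le\tfrac12LR_k\Delta^2+\tfrac18L^2\Delta^4 .$$
Thus $1-ared/pred\le CR_k$.
\end{proof}

\section{Local behaviour of the iterates}\label{sec:loc}
The role played by the error in \cite{hanke,bmr} is taken here by
$$V_k=\|\xkd-\xd\|+\Lambda R_k^\theta .$$
This quantity is small whenever $\xkd$ is close to $\xd$ and $\delta$ is small. We begin with exact data, where the conclusion is of the type known from \cite{ama}.

\begin{theorem}\label{exact}
Let Assumptions \ref{A1} and \ref{A2} hold, $\delta=0$, and $V_{\bar k}\le\varrho$ for some $\bar k$. Then
\begin{description}
\item{(i)} for $\bar k\le k<k_*$, the trust-region is active and $V_{k+1}\le V_k$;
\item{(ii)} $\{x_k\}$ converges to a solution $x^*$ of \eqref{prob}, and $\|x_k-x^*\|\le\Lambda R_k^\theta$ for $k\ge\bar k$.
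\end{description}
In particular, a noise-free sequence which accumulates at $\xd$ converges to $\xd$.
\end{theorem}
\begin{proof}
$(i)$ If $V_k\le\varrho$, then $x_k\in\Ball_\varrho$, and Lemma \ref{step}$(i)$ gives $V_{k+1}\le V_k$. The claim follows by induction.

$(ii)$ Summing the same estimate gives $\sum_{j\ge k}\|p_j\|\le\Lambda R_k^\theta$, so the sequence converges. By Lemma \ref{step}$(ii)$, $R_k\to0$. Finally, if $\xd$ is an accumulation point, then $V_k\to0$ along a subsequence, and hence along the whole sequence.
\end{proof}

The constants in Lemma \ref{step} do not depend on the data. This allows us to treat the noisy case in the same way.

\begin{theorem}\label{noisy}
Let Assumptions \ref{A1} and \ref{A2} hold, $\delta>0$, and $V_{\bar k}\le\varrho/2$ for some $\bar k\le k_*$. Then
\begin{description}
\item{(i)} for $\bar k\le k<k_*$, the trust-region is active, $V_{k+1}\le V_k$, and $\sum_{k\le j<k_*}\|p_j\|\le\Lambda R_k^\theta$;
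\item{(ii)} $k_*$ is finite, and $k_*-\bar k$ is $O(\delta^{2\theta-2})$ if $\theta<1$ and $O(|\log\delta|)$ if $\theta=1$;
\item{(iii)} if \eqref{large} holds for $k\ge\bar k$, then $k_*-\bar k$ is $O(\delta^{2\theta-1})$ if $\theta<1/2$ and $O(|\log\delta|)$ if $\theta\ge1/2$.
\end{description}
Moreover,
\begin{description}
\item{(iv)} $\dist(\xs,\Sol)\le\Lambda\big((\tau+1)\delta\big)^\theta$.
\end{description}
\end{theorem}
\begin{proof}
$(i)$ This follows from Lemma \ref{step}$(i)$ by induction, as above.

$(ii)$-$(iii)$ By Lemma \ref{step}, $R_k-R_{k+1}\ge cR_k^{1+\beta}$, with $\beta=2-2\theta$ and $\beta=\alpha$ respectively. Therefore $\int_{R_{k+1}}^{R_k}t^{-1-\beta}dt\ge c$. Summing over the indices $k\ge\bar k$ with $R_{k+1}>\tau\delta$ gives
$$k_*-\bar k\le1+\frac1c\int_{\min\{\tau\delta,1\}}^1t^{-1-\beta}\,dt .$$

$(iv)$ We have $\|\xs-\xd\|\le\varrho/2$, so we may assume that the asserted bound is less than $\varrho/2$. Start a noise-free iteration from $\xs$, with radii $(1-q)\|g_k\|/L^2$ in Step 2. This is an instance of case (a), and $\Lambda$ does not depend on $C_{\min}$ or $C_{\max}$. Since $\|r(\xs)\|\le(\tau+1)\delta$, the initial value of $V$ is at most $\varrho$. Theorem \ref{exact}$(ii)$ provides a solution within the asserted distance.
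\end{proof}

The orders in $(ii)$ and $(iv)$ are attained in case (a). Let $F(x)=x^\ell$ with an integer $\ell\ge2$, let $\yd=y=0$, and take $x_0>0$ small. Then $\theta=1/\ell$ is admissible and $0<\xkd-x_{k+1}^\delta\le C(\xkd)^{2\ell-1}$. Thus $(\xkd)^{2-2\ell}$ grows by at most a constant per iteration. This gives $k_*\ge c\delta^{2\theta-2}$ and $\xs\ge c\delta^\theta$ for small $\delta$.

Step 2 leaves the radius partly free. Convergence of $\xs$ to a particular solution therefore needs some consistency between the choices made for different data.

\begin{corollary}\label{reg}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $x_0$ be any point from which the noise-free sequence accumulates at $\xd$. Suppose that $\xkd\to x_k$ as $\delta\to0$, for each fixed $k$ not exceeding the noise-free stopping index. Then $k_*$ is finite for small $\delta>0$, and $\xs\to\xd$ as $\delta\to0$.
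\end{corollary}
\begin{proof}
Given $\epsilon\in(0,\varrho/2)$, choose such an index $\bar k$ with $V_{\bar k}<\epsilon$ for exact data. For small $\delta$ the noisy sequence also has $V_{\bar k}<\epsilon$. By Theorem \ref{noisy}, $k_*$ is finite and $\|\xs-\xd\|\le V_{\bar k}<\epsilon$.
\end{proof}

In case (a), the continuity hypothesis holds if the radius in Step 2 is a continuous function of $(\xkd,\yd)$ and no noise-free trial step has $ared=\eta\,pred$. Indeed, each trial step is then the unique solution of \eqref{sub} and depends continuously on the data, and the outcome of each test is locally constant. The next consequence needs neither continuity nor an initial guess close to a solution.

\begin{corollary}\label{global}
Let $F$ be analytic on $\R^n$ and let Assumption \ref{A2} hold. Suppose that, for some $\sigma>\|r(x_0)\|$, the set $\mathcal L=\{x:\|r(x)\|\le\sigma\}$ is bounded and $J^Tr\ne0$ on $\mathcal L\setminus\Sol$. Then there is $\theta>0$ such that, for small $\delta>0$, $k_*$ is finite and $\dist(\xs,\Sol)\le C\delta^\theta$.
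\end{corollary}
\begin{proof}
The set $\Sol$ is compact. It is nonempty because a minimizer of $\|r\|$ on $\mathcal L$ is stationary. Cover it by finitely many open sets
$$\{x:\ \|x-\xd\|+\Lambda\|r(x)\|^\theta<\varrho/4\},\qquad\xd\in\Sol,$$
each with the constants belonging to its centre, and let $U$ be their union. For small $\delta$, Theorem \ref{noisy} applies as soon as an iterate lies in $U$. It gives the claim with the least of the finitely many exponents.

Since $R_k$ decreases, all iterates lie in $\mathcal L$ if $\|r(x_0)\|+2\delta\le\sigma$. On the compact set $\mathcal L\setminus U$ we have $\|g_k\|\ge c$ and $R_k>\tau\delta$ for small $\delta$. There, by \eqref{small} and $pred-ared=O(\Delta^2)$, all radii below a fixed threshold pass both tests. Hence each iteration from $\mathcal L\setminus U$ reduces $R_k^2$ by a fixed amount, and the iterates reach $U$.
\end{proof}

\section{Convergence rates}\label{sec:rate}
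If $\xd$ is isolated and $\varrho$ is small enough, Theorem \ref{noisy} gives $\|\xs-\xd\|=O(\delta^\theta)$. Otherwise the noise may steer the iterates towards a solution other than the noise-free limit $x^*$. We now estimate this effect for the method of \cite{bmr}.

\begin{assumption}\label{A3}
$\tau>1$, and Step 2 selects $\Delta_k=\mu(\xkd)\|g_k\|$. The function $\mu$ is Lipschitz on $\Ball_\varrho$ and satisfies $C_{\min}\le\mu(x)\le C_{\max}$ and $\mu(x)\|J(x)\|^2\le1-q$.
\end{assumption}

This covers both the smallest and the largest radius allowed in case (a).

For a symmetric matrix $A$ with eigenvalues in $[0,1-q]$ and $b\in\R^n$, let $P(A,b)$ minimize $b^Tp+\frac12p^TAp$ over $\|p\|\le\|b\|$. The first trial step is then $P(\mu B_k,\mu g_k)$, with $\mu=\mu(\xkd)$. As in \eqref{small}, for $b\ne0$ the vector $p=P(A,b)$ satisfies
\begin{equation}\label{P}
(A+\lambda I)p=-b,\qquad\|p\|=\|b\|,\qquad q\le\lambda\le1 .
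\end{equation}
The multiplier $\lambda$ depends on the direction of $b$, and a perturbation of the iterate may be amplified through it. The next lemma bounds the amplification by a quantity $\omega$ which also forces the gradient to shrink.

\begin{lemma}\label{stab}
Let $A,A'$ be as above. Then
\begin{description}
\item{(i)} $q\,\|P(A,b)-P(A',b')\|\le3\|b-b'\|+\|A-A'\|\,\|b\|$;
\item{(ii)} if $b\ne0$, $\|d\|\le\|b\|$ and $\omega=\|AP(A,b)\|^2/\|b\|^2$, then $\lambda\le1-\omega/2$ and
$$\|d+P(A,b+Ad)-P(A,b)\|\le\Big(1+C\omega+C\frac{\|d\|}{\|b\|}\Big)\|d\|,$$
where $C$ depends only on $q$.
\end{description}
\end{lemma}
\begin{proof}
$(i)$ The claim is trivial if $b$ or $b'$ vanishes. Otherwise let $p,p'$ be the two steps, $\lambda,\lambda'$ their multipliers, $z=p/\|b\|$ and $z'=p'/\|b'\|$. Since $z$ and $z'$ are unit vectors,
$$(\lambda z-\lambda'z')^T(z-z')=\tfrac12(\lambda+\lambda')\|z-z'\|^2 .$$
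Subtract the normalized equations \eqref{P} and take the inner product with $z-z'$. This gives
\begin{equation}\label{dir}
q\|z-z'\|\le\Big\|\frac b{\|b\|}-\frac{b'}{\|b'\|}\Big\|+\|A-A'\|\le\frac{2\|b-b'\|}{\|b\|}+\|A-A'\| .
\end{equation}
Now use $\|p-p'\|\le\|b\|\,\|z-z'\|+\|b-b'\|$.

$(ii)$ We may assume $d\ne0$. Keep the notation above, with $A'=A$ and $b'=b+Ad\ne0$. From $\|(A+\lambda I)z\|=1$ we get $\lambda^2+\omega\le1$, and so $\lambda\le1-\omega/2$.

Let $Q=2\lambda A+A^2$ and $e=z'-z$. The equality $\|(A+\lambda I)z\|^2=\|(A+\lambda'I)z'\|^2$ can be written as
$$(\lambda'-\lambda)\big(\lambda+\lambda'+2z'^TAz'\big)=-2e^TQz-e^TQe .$$
Here $\|Qz\|\le3\sqrt\omega$ and $\|Q\|\le3$, while $\|b\|\,\|e\|\le2\|Ad\|/q$ by \eqref{dir}. Hence
\begin{equation}\label{dlam}
|\lambda'-\lambda|\,\|b\|\le C\big(\sqrt\omega\,\|Ad\|+\|d\|^2/\|b\|\big).
\end{equation}
By \eqref{P},
$$d+p'-p=(A+\lambda'I)^{-1}\big(\lambda'd-(\lambda'-\lambda)p\big).$$
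For $t\in[0,1]$ we have $\lambda'^2/(t+\lambda')^2\le(1+t)^{-2}\le1-t^2/2$. It follows that $\|\lambda'(A+\lambda'I)^{-1}d\|^2\le\|d\|^2-\frac12\|Ad\|^2$. Together with \eqref{dlam}, this yields
$$\|d+p'-p\|\le\|d\|-\frac{\|Ad\|^2}{4\|d\|}+C\sqrt\omega\,\|Ad\|+C\frac{\|d\|^2}{\|b\|}.$$
The sum of the second and third terms is at most $C^2\omega\|d\|$.
\end{proof}

\begin{theorem}\label{rate}
Let Assumptions \ref{A1} and \ref{A3} hold, and let $\theta$ be admissible at $\xd$. Let $x_0$ be sufficiently close to $\xd$, and let $x^*$ be the limit of the noise-free iterates. Then, for small $\delta>0$ and all $\yd$ with $\|y-\yd\|\le\delta$,
\begin{description}
\item{(i)} $\|\xs-x^*\|\le C\delta^\beta$ for some $\beta>0$, if $\theta\ge1/2$;
\item{(ii)} $\|\xs-x^*\|\le C|\log\delta|^{-\theta/(1-2\theta)}$, if $\theta<1/2$.
\end{description}
\end{theorem}
\begin{proof}
By Theorems \ref{exact} and \ref{noisy}, both sequences stay in $\Ball_\varrho$. By Lemma \ref{step}$(iv)$, no step is rejected. Hence the iteration is
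$$x\mapsto x+P(A(x),b^\delta(x)),\qquad A=\mu J^TJ,\quad b^\delta=\mu J^T(F-\yd).$$
The maps $A$ and $\mu J^T$ are Lipschitz. So, for $x,x+d\in\Ball_\varrho$,
\begin{equation}\label{taylor}
\|b^\delta(x+d)-b^0(x)-A(x)d\|\le C\big(\|r(x)\|\,\|d\|+\|d\|^2+\delta\big).
\end{equation}

In the rest of the proof, $R_k$, $p_k$, $A_k=A(x_k)$ and $b_k=b^0(x_k)$ refer to the noise-free sequence, and $\lambda_k,\omega_k$ are the corresponding quantities of Lemma \ref{stab}. Note that $\|p_k\|=\|b_k\|\le CR_k$.

Let $d_k=\xkd-x_k$. Suppose that neither sequence has stopped at $k$ and that $\|d_k\|\le\|b_k\|$. By \eqref{taylor} and Lemma \ref{stab}$(i)$, the noisy step differs from $P(A_k,b_k+A_kd_k)$ by at most $C(R_k\|d_k\|+\delta)$. Lemma \ref{stab}$(ii)$ then gives
\begin{equation}\label{rec}
\|d_{k+1}\|\le\Big(1+C\Big(R_k+\omega_k+\frac{\|d_k\|}{\|b_k\|}\Big)\Big)\|d_k\|+C\delta .
\end{equation}
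Moreover $b_k+A_kp_k=-\lambda_kp_k$, so \eqref{taylor} with $\delta=0$ and $d=p_k$ gives
\begin{equation}\label{shrink}
\|b_{k+1}\|\le(\lambda_k+CR_k)\|b_k\|\le\exp(-\omega_k/2+CR_k)\,\|b_k\| .
\end{equation}

We next sum the amplification factors. For small $s>0$, let $N$ be the first index with $R_N\le s$, and define
$$T(s)=s^{2\theta-1}\ \mbox{ if }\theta<1/2,\qquad T(s)=|\log s|\ \mbox{ if }\theta\ge1/2 .$$
In both cases $1\le|\log s|\le CT(s)$. By \eqref{grad}, $\|b_k\|\ge cs^2$ for $k<N$. The counting argument in Theorem \ref{noisy}$(ii)$ gives $N\le Cs^{-2}$. By Lemma \ref{step}$(ii)$, $R_k\le C\int_{R_{k+1}}^{R_k}t^{2\theta-2}dt$. If $N\ge1$, this bound and \eqref{shrink} yield
$$\sum_{k<N-1}R_k\le CT(s),\qquad\sum_{k<N-1}\omega_k\le2\log\frac{\|b_0\|}{\|b_{N-1}\|}+C\sum_{k<N-1}R_k\le CT(s).$$
Since $R_k\le1$ and $\omega_k\le1$ for every $k$, we obtain in all cases
\begin{equation}\label{sum}
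\sum_{k<N}(R_k+\omega_k)\le CT(s).
\end{equation}

Suppose that the noisy sequence reaches an index $j\le N$, and that $\|d_k\|\le s^4$ for $k<j$. Then $\|d_k\|\le\|b_k\|$ for $k<j$, and $\sum_{k<j}\|d_k\|/\|b_k\|\le C$. Since $d_0=0$, \eqref{rec} and \eqref{sum} imply
$$\|d_j\|\le CN\delta\,e^{CT(s)}\le\delta\,e^{C_1T(s)},$$
with $C_1$ independent of $s$, $j$ and the data. Enlarge $C_1$ so that $e^{-C_1T(s)}\le s^4$ for all small $s$, and now choose $s$ by
\begin{equation}\label{choice}
C_1T(s)=\tfrac12|\log\delta| .
\end{equation}
Then $s\to0$ as $\delta\to0$, and $\|d_j\|\le\sqrt\delta\le s^4$. If $j<N$, the noisy residual at $j$ exceeds $s-Ls^4-\delta>\tau\delta$, so the noisy sequence reaches $j+1$.

By induction, it reaches $N$ with $\|d_N\|\le s^4$, and its residual there is at most $2s$. Theorems \ref{exact}$(ii)$ and \ref{noisy}$(i)$ bound the remaining lengths of the two sequences:
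$$\|\xs-x^*\|\le\Lambda(2s)^\theta+s^4+\Lambda s^\theta\le Cs^\theta .$$
Solving \eqref{choice} for $s$ gives $(i)$ and $(ii)$.
\end{proof}

The exponent in $(ii)$ is sharp for $\theta=1/3,1/4,\dots$. In the following systems the noise-free iterates run along a ridge towards a singular point of the solution set, and the noise pushes them off the ridge.

\begin{theorem}\label{sharp}
For an integer $\ell\ge3$, let
$$f(u,v)=u^\ell-v^2,\qquad F(u,v)=\big(f(u,v),\,vf(u,v)\big),\qquad y=0,\qquad\yd=(0,\delta).$$
Let Assumption \ref{A2}(a) hold, and let $x_0=(u_0,0)$ with $u_0>0$ sufficiently small. Then
\begin{description}
\item{(i)} $\theta=1/\ell$ is admissible at the origin;
\item{(ii)} the noise-free iterates converge to $x^*=0$;
\item{(iii)} $\|\xs-x^*\|\ge c|\log\delta|^{-1/(\ell-2)}=c|\log\delta|^{-\theta/(1-2\theta)}$ for small $\delta>0$.
\end{description}
\end{theorem}
\begin{proof}
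$(i)$ Near the origin, $\|\nabla f\|\ge\max\{|u|^{\ell-1},|v|\}\ge(|f|/2)^{1-1/\ell}$. Take $h=0$ if $f=0$, and $h=-f\nabla f/\|\nabla f\|^2$ otherwise. Then $\|h\|\le2\|F\|^{1/\ell}$, and $F+Jh=(0,fh_2)$ has norm at most $\|h\|\,\|F\|$.

$(ii)$-$(iii)$ Since $V_k\le V_0$, all iterates are arbitrarily close to the origin if $u_0$ and $\delta$ are small. We write $o(1)$ for quantities which tend to zero with $u_0+\delta$, uniformly in $k$.

Let $\delta\ge0$, and consider an iterate $(u,v)$ with $k<k_*$ and
\begin{equation}\label{signs}
u>0,\qquad v\ge0,\qquad f=f(u,v)>0 .
\end{equation}
This holds at $x_0$. From $\tau\delta<R_k\le2f+\delta$ we get $\delta\le Cf$. Direct computation gives
$$g_k=(f+v^2f-v\delta)\nabla f+\big(0,\,f(vf-\delta)\big)=f\Big((\ell+o(1))u^{\ell-1},\ -(2+o(1))v-\delta\Big).$$
The diagonal entries of $B_k$ are $o(1)$, and its off-diagonal entry is $\ell u^{\ell-1}v(f-2-2v^2)$.

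By Lemma \ref{step}$(iv)$ and \eqref{small}, the multiplier $\lambda$ lies in $[q/C_{\max},1/C_{\min}]$. Also $\|p_k\|\le C_{\max}\|g_k\|=o(1)f$. If $(u_+,v_+)$ is the next iterate, the two rows of $(B_k+\lambda I)p_k=-g_k$ therefore read
\begin{align*}
(\lambda+o(1))(u-u_+)&=(\ell+o(1))fu^{\ell-1},\\
(\lambda+o(1))(v_+-v)&=f\big((2+o(1))v+\delta\big).
\end{align*}
Thus $u/2\le u_+<u$ and $v_+\ge v$. Moreover $f(u_+,v_+)=(1+o(1))f$, because $\|p_k\|=o(1)f$. So \eqref{signs} holds for all iterates.

If $\delta=0$, then $v$ remains zero. The limit is a solution by Theorem \ref{exact}, hence it is the origin. If $\delta>0$, the two rows give
$$u_+^{2-\ell}-u^{2-\ell}\le Cf,\qquad\log\frac{v_++\delta}{v+\delta}\ge cf .$$
Let $\xs=(\bar u,\bar v)$. Summing over all iterations, we find
$$\bar u^{2-\ell}\le u_0^{2-\ell}+C\log\frac{\bar v+\delta}\delta\le C|\log\delta|$$
for fixed $u_0$ and small $\delta$. This proves $(iii)$.
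\end{proof}

\section{Examples}\label{sec:ex}
We first consider problems P3 and P4 of \cite[\S5]{bmr}. They discretize a nonlinear Fredholm equation of the first kind, and have the form
$$F_i(x)=\sum_{j=1}^n\frac{w_j}{\sqrt{1+(t_i-s_j)^2+x_j^2}},\qquad i=1,\dots,n,$$
with positive quadrature weights $w_j$. In P4 the true solution vanishes on half of the interval. Let $\xd$ be its vector of grid values and $y=F(\xd)$. If $\xd_j=0$ and $e_j$ is the $j$th coordinate vector, then $J(\xd)e_j=0$, while $F(\xd+te_j)\ne y$ for $t\ne0$. Hence \eqref{tcc} fails in every neighbourhood of $\xd$, for every $\zeta<1$. Since $F$ is analytic on $\R^n$, Theorems \ref{exact}, \ref{noisy} and \ref{rate} apply. They concern the algorithm analyzed in \cite{bmr}. The heuristic radius update used in the experiments of that paper does not enforce the $q$-condition, and we do not cover it.

Analyticity alone does not make the standard trust-region method regularizing. Let
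$$F(u,v)=(u^2,\,u^3e^v),\qquad\yd=y=0,\qquad x_0=(u_0,0),\quad0<u_0\le1 .$$
The Gauss-Newton step is $(-u/2,1/2)$, which has length less than one. It multiplies the two components of $F$ by $1/4$ and $\sqrt e/8$, so $ared/pred\ge15/16$. The standard method of \cite[\S5]{bmr} starts with radius one, and therefore accepts all these steps. Its iterates $(2^{-k}u_0,k/2)$ escape along the line of solutions. Thus $\|\xs\|\to\infty$ as $\delta\to0$, however close $x_0$ is to the solution at the origin. For Algorithm 3.1, Theorem \ref{noisy} gives $\|\xs\|\le V_0$ when $u_0$ and $\delta$ are small.

Analyticity cannot be replaced by infinite differentiability. The function $F(x)=e^{-1/x^2}(2+\sin x^{-3})$, with $F(0)=0$, has positive local minima accumulating at its only zero. Inequality \eqref{grad} fails at each of them, and an iteration started there cannot move.

Finally, $\tau>1$ is necessary. Let $F(x)=x^2$, $y=0$ and $\yd=-\delta$. In case (a), with $x_0>0$ and $\delta$ small, we have $|p_k|<\xkd$. So the iterates stay positive, and $R_k>\delta$ for all $k$.

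\section{Conclusions}
For analytic systems, the $q$-condition and the ratio test together make the trust-region method regularizing, with no cone condition and no hypothesis on the rank of the Jacobian or on the solution set. The distance from the solution set always decays at a H\"older rate. For the method of \cite{bmr} with a Lipschitz choice of the radius, the distance from the noise-free limit decays at a H\"older rate when $\theta\ge1/2$. For $\theta<1/2$ it obeys a logarithmic bound, which polynomial systems attain.

The number of unknowns is finite throughout, and our constants and neighbourhoods may deteriorate when a discretization is refined. Our proofs also rely on the ratio test. We leave open whether Hanke's scheme, without this safeguard, is regularizing for all analytic systems.

\end{document}
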